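# Stable Polynomial-Time Blind Restoration from Two Images with Randomly Placed Sparse Blurs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we show that two unknown sparse blurs can be identified in polynomial time from two blurred copies of one unknown periodic image. The two kernels consist of $s$ spikes in total, where $s$ exceeds a constant. The weights are arbitrary subject to a flatness and balance condition, and may be nonnegative. The positions are independent, and each hits any given pixel with probability at most $s^{-2-\varepsilon}$. This permits $n^{1/(2+\varepsilon)}$ spikes on a grid of $n$ pixels. With high probability, recovery from noiseless data is exact, up to shift and scale, for every image with a nonvanishing Fourier transform. Arbitrary noise is tolerated when its level, measured relative to the spectrum of the image, is below a constant. The error is then at most a constant multiple of this level, independently of $n$ and $s$. The degree of the polynomial running time depends on $\varepsilon$ and on the flatness constant.

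**Keywords:** image restoration; multichannel blind deconvolution; sparse blur; stability; convex optimization

## 1. Introduction

Let $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ be a periodic grid of $n$ pixels, and let $*$ denote convolution on $G$. An image $x\in\mathbb R^G$ is observed through kernels $h_i$, with noise $v_i$:

$$y_i=h_i*x+v_i,\qquad i=1,\dots,N. \tag{1}$$

The problem of restoring $x$ is called

1. *nonblind* if the kernels are known;
2. *blind* if they are unknown;
3. *sparse blind* if they are unknown and have few nonzero entries, at unknown positions.

A blind solution is determined at best up to a shift and a scalar. For an unrestricted image one needs $N\ge2$, since any invertible kernel explains a single observation.

In 2020, Suantai, Peeyada, Yambangwai and Cholamjiak [1] treated (1) as the search for a common solution of the problems

$$\min_x\tfrac12\|h_i*x-y_i\|^2,\qquad i=1,\dots,N, \tag{2}$$

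and applied a parallel subgradient extragradient method. In their experiments, several blurs gave better restorations than one. Their stated aim is restoration without knowledge of the blur, but each iteration uses all the kernels. We ask whether a second observation can replace that knowledge.

The classical approach, due to Xu et al. [2] and developed for images by Harikumar and Bresler [3], solves the *cross relation*

$$y_2*w_1=y_1*w_2 \tag{3}$$

for kernels $w_1,w_2$ supported in a known short window. It does not apply to kernels scattered over the grid, and it is sensitive to noise. Lee, Krahmer and Romberg [4] obtained robustness for kernels in known random subspaces. For sparse kernels, (3) has been combined with $\ell_1$ penalties in practice [5], and Mulleti, Lee and Eldar [6] gave conditions for identifiability from two channels.

Efficient algorithms with guarantees for unknown supports have needed many observations. Suppose that each entry of each kernel is independently nonzero with probability $\theta$, with a Gaussian or Rademacher value. In 2016, Wang and Chi [7] studied the linear program

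$$\min\Big\{\sum_i\|f*y_i\|_1:\ f(0)=1\Big\}.$$

They proved recovery for $\theta=O(n^{-1/2})$ and $N\gtrsim n\log^4n$, under restrictions on $x$. Later, Li and Bresler [8], Qu, Li and Zhu [9], and Shi and Chi [10] allowed constant $\theta$, with $N$ of order $n^9$, $n^5$ and $n^{4.5}$, respectively, up to logarithms and condition numbers. The experiments in [9] suggest that far fewer observations suffice.

We take $N=2$. Each index $a\in\{1,\dots,s\}$ has a fixed channel $i(a)\in\{1,2\}$, a fixed real weight $g_a$ and a random position $t_a\in G$. Writing $\delta_t$ for the unit impulse at $t$, we set

$$h_i=\sum_{i(a)=i}g_a\delta_{t_a},\qquad h=(h_1,h_2),\qquad \alpha_i=\sum_{i(a)=i}g_a^2 .$$

For fixed $0<\varepsilon\le1$ and $\kappa\ge2$, our assumptions are the following.

**(A1)** The $t_a$ are independent, and $\mathbb P(t_a=t)\le\mu:=s^{-2-\varepsilon}$ for all $a$ and $t$.

**(A2)** $\alpha_1+\alpha_2=1$, $\ \alpha_i\ge1/\kappa$, $\ \sum_a g_a^4\le\kappa/s$ and $\max_a|g_a|\le\kappa s^{-1/2}\log s$.

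The laws of the positions may be different and unknown. Zero weights are allowed, so the sparsity only has to be known within a constant factor.

Let $\hat{\ }$ be the unnormalized discrete Fourier transform, and let $\int$ denote the average over the $n$ frequencies. The transforms of the pairs $h$, $y$ and $v$ take values in $\mathbb C^2$. We define the noise level $\nu$ by

$$\nu^2=\int\min\Big\{|\hat h|^2,\ \frac{|\hat v|^2}{|\hat x|^2}\Big\}, \tag{4}$$

where the quotient is $\infty$ if $\hat x=0$.

Under (A1) and (A2), with $s$ large and $\nu$ below a constant, we prove that $h$ can be found in polynomial time with error $O(\nu)$. This holds with high probability, for all such images and noises at once. In the Bernoulli–Gaussian model with $1\ll\theta n\le n^{1/2-\varepsilon}$, it lowers the number of observations from a power of $n$ to two. We know of no earlier polynomial-time guarantee in that setting from a bounded number of observations. Unlike [8–10], we do not treat constant $\theta$.

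The proof has two main ideas. First, every sparse approximate solution of the cross relation is close to a combination of a few shifts of $h$. Second, the data allow us to compute a filter with uniformly small entries that almost reproduces $h$, so that guessing a *bounded* number of spikes gives an approximation of both kernels.

Several tools are borrowed: the counting argument of Kővári, Sós and Turán [11], Maurey's sampling method as used in [12], and the covering procedure of [13], which serves as an approximate projection in the sense of [14]. Our first convex program resembles the debiasing construction in [15]. Differences of random positions have also been exploited in sparse phase retrieval, at the same order of sparsity [16].

## 2. Preliminaries

Let $H=\mathbb R^G\times\mathbb R^G$ with the Euclidean norm $\|\cdot\|$. We write $\tilde f(u)=f(-u)$ and $T_tf(u)=f(u-t)$. Put $e_1=(\delta_0,0)$ and $e_2=(0,\delta_0)$. For $f,w\in H$, let

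$$(f\star w)(t)=\langle T_tf,w\rangle,$$

so that $e_i\star w=w_i$ and $\widehat{f\star w}=\hat f^*\hat w$. We use the norms

$$N_1(w)=\frac{\|w\|_1}{\sqrt s},\qquad N_4(w)=\Big(\int|\hat w|^4\Big)^{1/4},\qquad [w]=\|w\|+N_1(w).$$

Note that $\|w\|\le N_4(w)$. The Euclidean norm of the $2s$ largest entries in modulus is denoted by $\|\cdot\|_{(2s)}$.

Let $S=\{t_1,\dots,t_s\}$, and let $\Sigma$ be the set of coordinates $(i(a),t_a)$ of $H$. Put

$$\Phi w=h_2*w_1-h_1*w_2,\qquad k=\lceil3/\varepsilon\rceil+1,\qquad r=3k .$$

Constants $C$ depend only on $\varepsilon$ and $\kappa$. The symbol $o(1)$ refers to $s\to\infty$ with $\varepsilon,\kappa$ fixed, and is uniform in everything else.

**Lemma 1** (Rosenthal [17]). *If $q\ge2$ and the $X_j$ are independent centered scalar random variables, then*

$$\mathbb E\Big|\sum_jX_j\Big|^q\le C_q\Big(\Big(\sum_j\mathbb E|X_j|^2\Big)^{q/2}+\sum_j\mathbb E|X_j|^q\Big).$$

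Let $\chi_a=g_a(\delta_{t_a}-\mathbb E\delta_{t_a})$. Let $U_i$ be the sum of $\chi_{a_1}*\chi_{a_2}*\tilde\chi_{a_3}*\tilde\chi_{a_4}$ over all quadruples of distinct indices in channel $i$.

**Lemma 2.** *With probability at least $1-Cs^{-\varepsilon/4}$, the following hold.*

(E1) *The $t_a$ are distinct. Each $t\in G$ has at most $r$ representations $t_b-t_a$, and at most $r$ representations $t_a+t_b$, with $a\ne b$.*

(E2) *For all $u_1,\dots,u_k\in G$, at most $C$ points $u$ have representations $u-u_j=t_{b_j}-t_{a_j}$, $1\le j\le k$, with $2k$ distinct indices.*

(E3) *$\|U_i\|_\infty\le1/s$ for $i=1,2$.*

**Proof.** The choice of $k$ gives $s^{2k}\mu^{k-1}\le1/s$.

Two positions coincide with probability at most $s^2\mu$. When they are distinct, each index occurs in at most two of the ordered pairs representing a given sum or difference. Thus $3k$ such pairs include $k$ disjoint ones. The probability that some $k$ disjoint pairs share a sum or a difference is at most $2s^{2k}\mu^{k-1}$. This gives (E1).

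Suppose that (E2) fails with a sufficiently large $C$. We select $2k+2$ of the points $u$ successively, with pairs $(a_{lj},b_{lj})$, $0\le l\le2k+1$, so that every pair of a new point contains an index unused by earlier points. This is possible because $L$ used indices exclude at most $kL^2$ points. Writing $d_{lj}=t_{b_{lj}}-t_{a_{lj}}$, we get

$$d_{lj}-d_{l1}=d_{0j}-d_{01},\qquad1\le l\le2k+1,\quad2\le j\le k.$$

In lexicographic order, each equation contains, with coefficient $\pm1$, a position absent from all earlier equations. A union bound over the indices bounds the failure probability by $s^{2k}(s^{2k}\mu^{k-1})^{2k+1}\le1/s$.

For (E3), put $q=16/\varepsilon$. Let $F$ be a partial sum of the $\chi_a$, or its reflection, and fix $f\in\mathbb R^G$. The variances of the entries of $f*F$ are at most $\mu\|f\|^2$, and their sum is at most $\|f\|^2$. Summing Lemma 1 over the entries gives

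$$\big(\mathbb E\|f*F\|_q^q\big)^{1/q}\le C\big(\mu^{1/2-1/q}\|f\|+\|g\|_q\|f\|_q\big).$$

Lemma 1 also gives $\mathbb E|\hat F(\xi)|^q\le C$, so $(\mathbb E\|f*F\|^q)^{1/q}\le C\|f\|$ by Minkowski's inequality. Apply these two bounds four times, starting from $f=\delta_0$. For sums $F_1,\dots,F_4$ over disjoint index sets, we obtain

$$\mathbb E\|F_1*F_2*\tilde F_3*\tilde F_4\|_\infty\le C\big(\mu^{1/2-1/q}+\|g\|_q^4\big)\le Cs^{-1-\varepsilon/4},$$

where we used $\|g\|_q^4\le\|g\|_\infty^{7/2}$. Now $U_i$ is $4^4$ times the average of this convolution over all four-colorings of the indices in channel $i$. Markov's inequality proves (E3). □

From now on, we assume (E1)–(E3). We call $w\in H$ *admissible* if it has at most $s$ nonzero entries and, for each $i$ and $t\ne0$, at most $r$ points $u$ satisfy $w_i(u)w_i(u+t)\ne0$. Thus $h$ is an admissible unit vector.

**Lemma 3.** (i) *If $w$ is a difference of two admissible vectors, then $N_1(w)+N_4(w)\le C\|w\|$.*

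(ii) *There is a polynomial-time map $\mathcal N$ from $H$ to the admissible unit vectors such that*

$$\|\mathcal N(w)-w'\|\le C\|w-\beta w'\|_{(2s)}$$

*for every admissible unit vector $w'$ and every $\beta\ge1$.*

**Proof.** (i) For admissible $w$, the Cauchy–Schwarz inequality gives $N_1(w)\le\|w\|$ and $\int|\hat w_i|^4=\|\tilde w_i*w_i\|^2\le(1+r)\|w_i\|^4$. A difference of two admissible vectors splits into two admissible vectors with disjoint supports.

(ii) Let $\bar w$ retain the $s$ largest entries of $w$. Restricting to the union of the supports of $\bar w$ and $w'$ shows that $\|\bar w-\beta w'\|\le2\|w-\beta w'\|_{(2s)}$.

Give each nonzero entry of $\bar w$ a budget equal to its square. While admissibility fails, choose at most $2r+2$ surviving entries that witness the failure. Subtract their smallest budget from each of their budgets, and delete the entries whose budget becomes zero.

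Every witness contains an entry outside the support of $w'$. Hence these smallest budgets add up to at most $\|\bar w-\beta w'\|^2$, and the squared norm of the deleted part is at most $2r+2$ times this number. Finally normalize the result, or return $e_1$ if it is zero. Normalization costs a factor of at most $2$. □

The $2n$ sets $t+S$ and $t-S$, counted with their labels, are called *blocks*. An *edge* is a triple $(t,a,b)$ with $a\ne b$. Its endpoints are $t+t_a$ and $t+t_b$. Its two blocks are $t+S$ and $(t+t_a+t_b)-S$, and each contains both endpoints.

**Lemma 4.** *Let $p\ge0$ on $G$ satisfy $\sum p\le1$ and $\sum p^2\le2/s$. Then $\sum_Bp(B)^2\le C$, where $B$ runs over the blocks. Call an edge light if both of its blocks have mass at most $\tau$. Then*

$$\sum_{(t,a,b)\ \mathrm{light}}p(t+t_a)\,p(t+t_b)\le C(\tau+\max p)^{1/r}.$$

**Proof.** By (E1), $\sum_Bp(B)^2\le2(s\sum p^2+r)$.

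Let $\ell(u)$ be the mass of the set of first endpoints of light edges with second endpoint $u$. Then $\sum_up(u)\ell(u)^r$ is the product mass of the tuples $(u,u_1,\dots,u_r)$ in which every $u_j$ is joined to $u$ by a light edge. Choose such edges, with $u-u_j=t_{b_j}-t_{a_j}$.

If two of the $b_j$ coincide, or two of the $a_j$ coincide, then $u$ and the two corresponding points lie in one block of mass at most $\tau$. These tuples have total mass at most $r^2\tau\sum_Bp(B)^2\le C\tau$.

Otherwise, each index occurs in at most two pairs, so $k$ of the pairs are disjoint. By (E2), there are at most $C$ choices of $u$ for given $u_1,\dots,u_r$. These tuples have mass at most $C\max p$.

Hölder's inequality now bounds $\sum p\ell$ by $C(\tau+\max p)^{1/r}$. Each ordered pair of endpoints belongs to at most $r$ edges, and the result follows. □

The next lemma describes the sparse approximate solutions of the cross relation.

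**Lemma 5.** *For every $w\in H$, the following hold.*

(i) $\int|\hat h|^2|\hat w|^2\le C[w]^2$.

(ii) *There is a set $D\subset G$ with $|D|\le Cs^{1/10}$ such that*

$$\|w\|^2-\sum_{t\in D}\langle w,T_th\rangle^2\le\kappa\|\Phi w\|^2+o(1)[w]^2.$$

(iii) $\|w\|\le C\big(N_1(w)+\|\Phi w\|\big)$.

(iv) $\|w_\Sigma\|\le|\langle w,h\rangle|+\sqrt\kappa\,\|\Phi w\|+o(1)[w]$, *where $w_\Sigma$ is the restriction of $w$ to $\Sigma$.*

**Proof.** Normalize $[w]=1$, and apply Lemma 4 with $p=(|w_1|+|w_2|)/\sqrt s$ and $\tau=s^{-1/20}$. The sets

$$D=\{0\}\cup\{t:p(t+S)>\tau\},\qquad D'=\{t:p(t-S)>\tau\}$$

have at most $Cs^{1/10}$ elements. Since $\Phi w(t)=\sum_a(-1)^{i(a)}g_aw_{3-i(a)}(t-t_a)$, we have

$$\|\Phi w\|^2=\alpha_2\|w_1\|^2+\alpha_1\|w_2\|^2+\sum_{\text{edges}}(-1)^{i(a)+i(b)}g_ag_b\,w_{3-i(b)}(t+t_a)\,w_{3-i(a)}(t+t_b).$$

Edges with $t\notin D$ and $t+t_a+t_b\notin D'$ are light. By (A2) and Lemma 4, they contribute at most $Cs^{-1/(20r)}\log^2s=o(1)$ in modulus.

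Sum the remaining edges over the blocks labeled by $D$ and $D'$. By (E1), at most $r|D||D'|$ edges are counted twice, and each contributes at most $\|g\|_\infty^2$. Adding the terms $a=b$ costs at most $\|g\|_\infty^2$ per block. Both errors are $o(1)$. With $c_i(t)=\langle w_i,T_th_i\rangle$ for $t\in D$, it follows that

$$\begin{aligned}\|\Phi w\|^2={}&\alpha_2\|w_1\|^2+\alpha_1\|w_2\|^2-2\langle c_1,c_2\rangle\\&+\sum_{t\in D}\big(\langle w_1,T_th_2\rangle^2+\langle w_2,T_th_1\rangle^2\big)+\sum_{t\in D'}\Phi w(t)^2+o(1).\end{aligned} \tag{5}$$

Distinct shifts of $h_i$, or of $\tilde h_i$, have inner product at most $r\|g\|_\infty^2$ in modulus. Hence any $Cs^{1/10}$ of them have Gram matrix $\alpha_iI+o(1)$ in operator norm. By Bessel's inequality, every term on the right of (5) is bounded, so $\|\Phi w\|\le C[w]$. Applying this to $(w_i,0)$ and $(0,w_i)$ proves (i).

Put $d=c_1+c_2$, so that $d(t)=\langle w,T_th\rangle$ on $D$, and define

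$$\beta_i=\|w_i\|^2-\frac{\|c_i\|^2}{\alpha_i}\ge-o(1),\qquad \beta_0=\alpha_1\alpha_2\Big\|\frac{c_1}{\alpha_1}-\frac{c_2}{\alpha_2}\Big\|^2.$$

The first line on the right of (5) equals $\alpha_2\beta_1+\alpha_1\beta_2+\beta_0$, and the sums in the second line are nonnegative. Also $\|w\|^2-\|d\|^2=\beta_1+\beta_2+\beta_0$. Since $\kappa\alpha_i\ge1$, this proves (ii).

By Hölder's inequality and (A2),

$$d(t)^2\le\|g\|_4^2\,\|w_{t+\Sigma}\|_{4/3}^2\le\sqrt{\kappa/s}\,\|w_{t+\Sigma}\|_1\|w\|.$$

Two distinct shifts of $\Sigma$ share at most $r$ coordinates. Therefore $\sum_{t\in D}\|w_{t+\Sigma}\|_1\le\|w\|_1+r|D|^2$, and $\|d\|^2\le\sqrt\kappa N_1(w)\|w\|+o(1)[w]^2$. Insert this in (ii) and absorb the terms containing $\|w\|$ to get (iii) for large $s$.

Finally,

$$\Big\|w-\sum_{t\in D}d(t)T_th\Big\|^2=\|w\|^2-\|d\|^2+o(1).$$

On $\Sigma$, the terms with $t\ne0$ have total norm at most $|D|\sqrt r\|g\|_\infty=o(1)$. So (ii) implies (iv). □

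**Lemma 6.** *For all $R\ge1$ and $w\in H$,*

$$\int_{\{|\hat h|>R\}}|\hat h|^2|\hat w|^2\le\big(CR^{-2}+o(1)\big)[w]^2 .$$

**Proof.** Write $h=\mathbb Eh+h^\circ$. We have $\|\mathbb Eh\|^2\le\|\mathbb Eh\|_1\|\mathbb Eh\|_\infty\le s\mu$, and so

$$\int|\widehat{\mathbb Eh}|^2|\hat w|^2\le s\mu\|w\|_1^2\le s^{-\varepsilon}[w]^2. \tag{6}$$

In particular, Lemma 5(i) also holds with $h^\circ$ in place of $h$.

Expand $\hat U_i$ by inclusion–exclusion over the partitions of its four indices. The partition into singletons gives $|\hat h_i^\circ|^4$. Every other partition has at most two singletons, and a class of size $j\ge2$ contributes a factor of modulus at most $\sum_a|2g_a|^j\le2^j$. Thus

$$|\hat h_i^\circ|^4\le\hat U_i+C\big(1+|\hat h_i^\circ|^2\big).$$

By (E3), $\big|\int\hat U_i|\hat w|^2\big|\le\|U_i\|_\infty\|w\|_1^2\le[w]^2$. Hence $\int|\hat h^\circ|^4|\hat w|^2\le C[w]^2$. On $\{|\hat h|>R\}$ we have

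$$|\hat h|^2\le4|\widehat{\mathbb Eh}|^2+16R^{-2}|\hat h^\circ|^4,$$

and (6) completes the proof. □

Let $\Gamma_m$ be the set of averages of $m$ vectors, repetitions allowed, from $\{0\}\cup\{\pm\sqrt s\,T_te_i:t\in G,\ i=1,2\}$. Thus $|\Gamma_m|\le(4n+1)^m$.

Keep the positions fixed. Let $X$ equal $\sqrt s\,\mathrm{sign}(g_a)T_{t_a}e_{i(a)}$ with probability $|g_a|/\sqrt s$, and $0$ with the remaining probability. Its mean is $h$. Let $\gamma\in\Gamma_m$ be the average of $m$ independent copies of $X$.

**Lemma 7.** *For $M\ge1$ and $0<\eta<1$, there is $m=m(M,\eta,\varepsilon,\kappa)$ such that*

$$\mathbb E_\gamma\|f\star(\gamma-h)\|_{(2s)}^2\le\eta^2$$

*for every $f\in H$ with $\|f\|\le M$ and $\|f\|_\infty\le M/s$.*

**Proof.** Constants $C'$ may also depend on $M$ and $\eta$. Put $\vartheta=\eta/8$ and

$$I=\{u:\max_i|f_i(u)|>\vartheta/s\},\qquad\psi(t)=\tfrac1s\#\{a:t_a-t\in I\}.$$

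Then $|I|\le C's^2$. Let $W=\{\psi\ge\lambda\}$ with $0<\lambda\le1$, and suppose that $|W|\ge s$. For $p=1_W/|W|$ and $\tau=s/|W|$, every edge is light. The Cauchy–Schwarz inequality and Lemma 4 give

$$(\lambda s|W|)^2\le|I|\big(s|W|+\#\{\text{edges with both endpoints in }W\}\big)\le C's^2|W|^2(s/|W|)^{1/r}.$$

Therefore $|W|\le C's\lambda^{-2r}$, which also holds if $|W|<s$. Summing over dyadic $\lambda$ yields

$$\sum_t\psi(t)^{2r+1}\le C's. \tag{7}$$

Let $Y_t=\sqrt s\,(f\star X)(t)$ and $Z_t=\sqrt s\,(f\star(\gamma-h))(t)$. Then $|Y_t|\le M$, and $\mathbb P(|Y_t|>\vartheta)\le\psi(t)^{1/2}$ by the Cauchy–Schwarz inequality. Choose $\lambda_0>0$ with $M\sqrt{\lambda_0}\le\vartheta$ and $\lambda_0^{\vartheta/(4M)}\le1/4$.

If $\psi(t)\le\lambda_0$, then $|\mathbb EY_t|\le2\vartheta$. The event $|Z_t|>4\vartheta$ then forces at least $\vartheta m/M$ of the $m$ copies of $Y_t$ to exceed $\vartheta$ in modulus. For large $m$, its probability is at most

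$$2^m\psi(t)^{\vartheta m/(2M)}\le2^{-m}\psi(t)^{2r+1}.$$

There are at most $C's$ other points $t$, and for each of them Chebyshev's inequality bounds the probability by $C'/m$. By (7), the expected number of $t$ with $|Z_t|>4\vartheta$ is at most $C's/m$. Since $|Z_t|\le2M$, the expectation in the lemma is at most $32\vartheta^2+C'/m$. This is at most $\eta^2$ for large $m$. □

## 3. Main Results

The algorithm uses the data only through an orthogonal projection $\Pi$ on $H$. At a frequency with $\hat y\ne0$, it projects $\mathbb C^2$ onto the line orthogonal to $\hat y$. At a frequency with $\hat y=0$, it is zero. Thus $\Pi w=0$ is a normalized form of (3).

**Algorithm 1.** *Given $s,\varepsilon,\kappa$, parameters $\rho\in(0,1)$ and $m\in\mathbb N$, and an accuracy $\zeta\in(0,\rho]$. Put $M=\kappa\rho^{-8}$ and $J=\lceil\log_2(1/\zeta)\rceil$.*

**Step 1:** *For $i=1,2$, find $f^i,z^i\in H$ minimizing $\|e_i-f-z\|$ to within $\rho^4$, subject to*

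$$\|f\|\le M,\qquad\|f\|_\infty\le M/s,\qquad\Pi z=z,\qquad\max|\hat z|\le M .$$

**Step 2:** *Among the vectors $\mathcal N(f^1\star\gamma,\ f^2\star\gamma)$ with $\gamma\in\Gamma_m$, choose $w^0$ with the smallest value of $\|\Pi w^0\|$.*

**Step 3:** *For $j=0,\dots,J-1$, find $w$ minimizing*

$$N_1(w)+\rho^{-4}\|\Pi w\|+\rho N_4(w-w^j)\quad\text{subject to}\quad\langle w,w^j\rangle=1 \tag{8}$$

*to within $\zeta$, and set $w^{j+1}=\mathcal N(w)$. Return $w^J$.*

The problems in Steps 1 and 3 are convex, with polynomially bounded Lipschitz constants and radii. In the real-number model, the ellipsoid method [18] solves them in time polynomial in $n$ and $\log(1/\zeta)$. Step 2 takes $n^{m+O(1)}$ operations for fixed $m$.

**Theorem 1.** *There are $\rho,m,s_0$ and $K$, depending only on $\varepsilon$ and $\kappa$, with the following property. Assume* (A1), (A2) *and $s\ge s_0$. Then, with probability at least $1-Ks^{-\varepsilon/4}$, the statements below hold simultaneously for all images $x$ and noises $v$ with $\nu\le\rho^{12}$.*

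(a) *The output of Algorithm 1 satisfies*

$$\min_{t\in G,\ \pm}\|w^J\mp T_th\|\le K(\nu+\zeta).$$

*If $v=0$, the bound improves to $K\zeta$, even when $\hat x$ has zeros.*

(b) *If $v=0$ and $\hat x$ has no zeros, the linear program*

$$\min\big\{\|w\|_1:\ y_2*w_1=y_1*w_2,\ \langle w,w^0\rangle=1\big\}$$

*has a unique solution, which is a nonzero multiple of a shift of $h$.*

**Proof.** We work on the event of Lemma 2. The constants $C$ do not depend on $\rho$. We first choose $\rho$ small in terms of them. We then take $m$ from Lemma 7 with $\eta=\rho^4$, and choose $s_0$ so that all the terms $o(1)$ are at most $\rho^8$. The proof has four parts.

**Part 1: The data control $\Phi$.** Let $\Delta(\xi)$ be the distance from $\hat h(\xi)$ to $\mathbb C\hat y(\xi)$. By (1) and (4), we have $\Delta\le|\hat h|$ and $\int\Delta^2\le\nu^2$. Put $\phi=(\overline{\hat h_2},-\overline{\hat h_1})$, so that $\widehat{\Phi w}=\phi^*\hat w$. At each frequency,

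$$|\Pi\hat h|\le\Delta,\qquad|(I-\Pi)\phi|=\Delta,\qquad|\phi^*\hat w|\le|\hat h||\Pi\hat w|+\Delta|\hat w| . \tag{9}$$

In particular, $\|\Pi h\|\le\nu$. Also

$$\int_{\{|\hat h|\le R\}}\Delta^2|\hat w|^2\le R\int\Delta|\hat w|^2\le R\nu N_4(w)^2.$$

Take $R=\rho^{-3}$. Using (9) on $\{|\hat h|\le R\}$ and Lemma 6 on its complement, we get

$$\|\Phi w\|\le\rho^{-3}\|\Pi w\|+C\rho^3\big(N_1(w)+N_4(w)\big).$$

Consequently, for all $w\in H$,

$$\|\Phi w\|\le\rho\,Q(w),\qquad\text{where }Q(w)=N_1(w)+\rho^{-4}\|\Pi w\|+\rho N_4(w). \tag{10}$$

**Part 2: Some candidate is close to $h$.** We first show that the minimum in Step 1 is at most $C\rho^4$. By symmetry, take $i=1$. Define

$$z^0=\alpha_2^{-1}\big(\tilde h_2*h_2,\ -\tilde h_1*h_2\big),\qquad f^0=e_1-z^0 .$$

Each entry of $f^0$ is a sum of at most $r$ terms $\pm g_ag_b/\alpha_2$ with $a\ne b$, and each ordered pair occurs at most once. By (A2), $\|f^0\|\le C$ and $\|f^0\|_4^4\le C/s^2$. Deleting the entries larger than $M/s$ gives a feasible $f$ with $\|f-f^0\|\le C/M$.

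Next, $\hat z^0=\alpha_2^{-1}\hat h_2\phi$. Take $R=\rho^{-4}$ and $\hat z=1_{\{|\hat h|\le R\}}\Pi\hat z^0$. This $z$ is feasible. By (9) and Lemma 6 with $w=h$,

$$\|z-z^0\|^2\le\kappa^2\Big(R^2\nu^2+\int_{\{|\hat h|>R\}}|\hat h|^4\Big)\le C\rho^8.$$

Hence the computed residuals $\omega^i=e_i-f^i-z^i$ satisfy $\|\omega^i\|\le C\rho^4$.

Now consider the identity

$$h_i-f^i\star h=z^i\star h+\omega^i\star h.$$

Since $\Pi z^i=z^i$, the first term on the right has norm at most $M\|\Pi h\|\le C\rho^4$. For a unit vector $u\in\mathbb R^G$ with at most $2s$ nonzero entries, Lemma 5(i) gives

$$|\langle u,\omega^i\star h\rangle|\le\int|\hat u||\hat h||\hat\omega^i|\le C\rho^4.$$

Thus $\|h_i-f^i\star h\|_{(2s)}\le C\rho^4$. Adding the bounds of Lemma 7 for $f^1$ and $f^2$, we find $\gamma\in\Gamma_m$ such that

$$\|(f^1\star\gamma,\ f^2\star\gamma)-h\|_{(2s)}\le C\rho^4.$$

By Lemma 3(ii), one of the candidates in Step 2 is within $C\rho^4$ of $h$.

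**Part 3: The selected candidate is close to a shift of $\pm h$.** Part 2 implies $\|\Pi w^0\|\le C\rho^4$. Since $w^0$ is an admissible unit vector, Lemma 3(i) and (10) give $\|\Phi w^0\|\le C\rho$. Take $D$ from Lemma 5(ii), and put $d(t)=\langle w^0,T_th\rangle$ for $t\in D$. Then $\|d\|^2\ge1-C\rho^2$.

We claim that $\|d\|_1\le1+o(1)$. Call an index $a$ exceptional if, for some distinct $t,t'\in D$,

$$w^0_{i(a)}(t+t_a)\,w^0_{i(a)}(t'+t_a)\ne0\qquad\text{or}\qquad t+t_a\in t'+S.$$

Admissibility and (E1) allow at most $3r|D|^2$ exceptional indices. In the bound

$$\|d\|_1\le\sum_a\sum_{t\in D}|g_a|\,|w^0_{i(a)}(t+t_a)|,$$

they contribute at most $3r|D|^3\|g\|_\infty=o(1)$. Every other index has at most one nonzero term, and these terms involve distinct entries of $w^0$. Their sum is at most $\|g\|\|w^0\|=1$, which proves the claim.

It follows that $\|d\|_\infty\ge\|d\|^2/\|d\|_1\ge1-C\rho^2$. So $w^0$ is within $C\rho$ of some $\pm T_th$. Replacing $(h,x)$ by $(\pm T_th,\pm T_{-t}x)$ preserves the data, $\nu$, and the conclusions of Lemma 5 and (10). We may therefore assume that $\|w^0-h\|\le\sqrt\rho$.

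**Part 4: Convergence.** Suppose that $E_j:=\|w^j-h\|\le\sqrt\rho$. The vector $h'=h/\langle h,w^j\rangle$ is feasible in (8), with $1\le\|h'\|\le2$ and $\|h'-w^j\|\le2E_j$. By Lemma 3(i), $N_4(h'-w^j)\le CE_j$.

Write the computed minimizer as $h'+u$. Since $h'$ is supported on $\Sigma$,

$$N_1(h'+u)\ge N_1(h')+N_1(u)-2\|u_\Sigma\|. \tag{11}$$

Compare the values of (8) at $h'+u$ and $h'$. Using (11), and the triangle inequality in the other two terms, we obtain

$$Q(u)\le2\|u_\Sigma\|+4\rho^{-4}\|\Pi h\|+C\rho E_j+\zeta. \tag{12}$$

By (10) and Lemma 5(iii), $[u]\le CQ(u)$. Since $\langle u,w^j\rangle=0$, we have $|\langle u,h\rangle|\le\sqrt\rho\,\|u\|$. Lemma 5(iv) now gives

$$\|u_\Sigma\|\le C\sqrt\rho\,Q(u)\le\tfrac14Q(u).$$

Insert this in (12) and apply Lemma 3(ii). For small $\rho$,

$$E_{j+1}\le C\|u\|\le\tfrac12E_j+C\big(\rho^{-4}\|\Pi h\|+\zeta\big).$$

As $\|\Pi h\|\le\rho^{12}$ and $\zeta\le\rho$, the bound $E_j\le\sqrt\rho$ persists. Therefore $E_J\le C(\rho^{-4}\|\Pi h\|+\zeta)$. We have $\|\Pi h\|\le\nu$ in general, and $\Pi h=0$ when $v=0$. This proves (a).

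For (b), put $h'=h/\langle h,w^0\rangle$, which is feasible, and let $h'+u$ be a minimizer. Since $\hat x$ has no zeros, the constraints give $\Phi u=0$ and $\langle u,w^0\rangle=0$. By (11) and Lemma 5(iii),(iv),

$$N_1(u)\le2\|u_\Sigma\|\le C\sqrt\rho\,N_1(u).$$

Hence $u=0$. □

We give two families of blurs to which the theorem applies.

**Example 1.** Let the entries of the two kernels be independent, standard normal with probability $\theta$, and zero otherwise. Suppose that $\theta n\to\infty$ and $\theta n\le n^{1/2-\varepsilon}$. Put $s=\lceil3\theta n\rceil$, normalize the weights, and add zero weights to reach $s$ indices. Then (A2) holds with an absolute $\kappa$, with probability tending to one.

Given the weights, the positions have the law of independent uniform points conditioned to be distinct within each channel. That event has probability $1-o(1)$, and $1/n\le s^{-2-\varepsilon}$ for large $n$. So two noiseless observations give exact recovery with probability tending to one, for every $x$ whose transform has no zeros. The condition number of $x$ plays no role.

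**Example 2.** Give each kernel $s/2$ equal positive weights. Draw the positions independently and uniformly from a disk, a line segment or any other set of at least $s^{2+\varepsilon}$ pixels. Then (A1) and (A2) hold with $\kappa=2$, however large the image is. These kernels model defocus through randomly placed pinholes and motion under random flashes. They are sparse counterparts of the out-of-focus and motion blurs in [1].

## 4. Application to Image Restoration Problems

Once the kernels have been estimated, the problems (2) are fully specified. Let $w=w^J$ be the output of Algorithm 1, and let $x'$ be the joint least-squares restoration

$$\hat x'=\frac{\hat w^*\hat y}{|\hat w|^2},\qquad\text{with }\hat x'=0\text{ where }\hat w=0.$$

We measure the relative error at each frequency, weighted by the gain of the blurs:

$$\mathcal L(x',x)^2=\int|\hat h|^2\min\Big\{1,\ \frac{|\hat x'-\hat x|^2}{|\hat x|^2}\Big\}.$$

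The minimum is taken to be $1$ where $\hat x=0$.

**Theorem 2.** *Under the assumptions of Theorem 1, on the same event and for $\nu\le\rho^{12}$,*

$$\min_{t\in G,\ \pm}\mathcal L(x',\pm T_tx)\le\nu+2K(\nu+\zeta).$$

**Proof.** Choose the shift and sign as in the proof of Theorem 1. At every frequency,

$$|\hat w||\hat x'-\hat x|\le|\hat y-\hat x\hat w|\le|\hat v|+|\hat x||\hat h-\hat w|.$$

Together with $|\hat h|\le|\hat w|+|\hat h-\hat w|$, this gives

$$|\hat h|\min\Big\{1,\frac{|\hat x'-\hat x|}{|\hat x|}\Big\}\le\min\Big\{|\hat h|,\frac{|\hat v|}{|\hat x|}\Big\}+2|\hat h-\hat w|.$$

Take $L^2$ norms and apply Theorem 1(a). □

The order $\nu$ cannot be improved, even if the blurs are known. Suppose that $\hat x$ has no zeros and $0<\nu\le1$. The data $(1+\nu)h*x$ arise both from $x$ with noise level $\nu$ and from $(1+\nu)x$ without noise. Comparing moduli at each frequency shows that any estimate has loss at least $\nu/4$ for one of these images, whatever shifts and signs are allowed. In this loss and this range of noise, not knowing the blurs therefore costs only a constant factor in the worst case.

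The condition on $\nu$ does not require a lower bound on the whole spectrum of the image. Suppose that the noise is white, with variance $\sigma^2$ per pixel, and that $|\hat x|^2\ge\Lambda n\sigma^2$ outside a fraction $\beta$ of the frequencies. Since $N_4(h)\le C$, formula (4) gives

$$\mathbb E_v\,\nu^2\le2/\Lambda+C\sqrt\beta .$$

By Markov's inequality, a large constant $\Lambda$ and a small constant $\beta$ give $\nu\le\rho^{12}$ with any prescribed probability below one.

## 5. Conclusions

We have shown that two observations can replace knowledge of the blurs when the kernels are sparse and satisfy (A1) and (A2). With high probability, the kernels are recovered in polynomial time. Recovery is exact for noiseless data from an image with a nonvanishing transform. For small $\nu$, the error is $O(\nu)$, with a constant independent of the image size and of the sparsity.

The constants $m$ and $s_0$ obtained here are very large, so Algorithm 1 establishes tractability and is not intended for practical use. The result does not cover dense kernels, such as those in the experiments of [1], or kernels dominated by a few spikes. We do not prove that the exponent $2$ in (A1) is optimal.
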